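# A Short Proof of Correctness for the Blocked Gibbs Sampler on DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result behind the Gibbs sampler of Goudie and Mukherjee (2016) for directed acyclic graphs (DAGs). The result states that the acyclic choices of parents for a block of nodes can be partitioned into Cartesian products, one for each DAG on the block. We label each candidate parent set by the nodes of the block from which it can be reached. The two conditions defining the partition then become the two inclusions of one equation for this label. The components are therefore level sets of a map, and it remains only to observe that the map neither creates nor destroys acyclicity. Exactness of the sampler follows by a cancellation. The labels also make the dynamic transitive closure algorithm unnecessary and lower the run-time bound per iteration from $\mathcal O(p^{\kappa+1})$ to $\mathcal O(p^{\kappa})$, for $p$ nodes and maximum in-degree $\kappa$.

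**Keywords:** structure learning, DAGs, Bayesian networks, Gibbs sampling, latent projection

## 1. Introduction

Bayesian structure learning requires averages over a posterior distribution on directed acyclic graphs (DAGs), and these are usually estimated by Markov chain Monte Carlo. A chain may change one edge at a time (Madigan and York, 1995), or redraw the parents of both ends of a reversed edge (Grzegorczyk and Husmeier, 2008). The sampler of Goudie and Mukherjee (2016), henceforth GM, redraws the parents of a whole block of nodes from their joint conditional distribution. Nikzad et al. (2025) and Nikzad and Koivisto (2026) discuss this move alongside more recent ones.

The difficulty in a block update is that acyclicity couples the parent sets. The main result of GM, their Lemma 1, resolves this by partitioning the permissible choices into components within which the parent sets are independent. Its proof, the only one we know of, makes three separate arguments from two set-theoretic conditions. They show that the components contain only permissible choices, that they cover all such choices, and that they are disjoint.

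Here we first solve the two conditions. Together they say that a certain label of a parent set has a prescribed value. Every choice of parents, permissible or not, thus determines a small graph on the block, and the components are level sets of this map. Disjointness is then automatic, and the other two claims merge into one observation about closed walks in which the conditions play no part. The whole proof is in Appendix B and uses no outside result. It applies to GM's own partition, for every DAG and every block. We also derive the exactness, convergence and run-time guarantees for the sampler.

The small graph is not new. GM construct it for permissible choices in their covering argument, and they cut a cycle at the block in their acyclicity argument. It is the directed part of a latent projection (Pearl and Verma, 1991), with loops retained, and such projections are known to preserve ancestry (e.g. Mogensen and Hansen, 2020). In score maximisation, Peruvemba Ramaswamy and Szeider (2021) attach similar "virtual arcs" to parent sets and cut cycles to obtain a sufficient condition for acyclicity. Our contribution is to base the whole analysis on the label equation, Equation 3 below, which removes the separate verifications from the proof and the special data structures from the algorithm.

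## 2. Notation and Model

Let $V=\{1,\dots,p\}$. We specify a directed graph $G$ by its parent sets $\mathrm{pa}_v^G$, and we allow loops. A walk follows edge directions and may repeat nodes. It is *closed* if it has at least one edge and ends where it starts. A graph is a DAG exactly when it has no closed walk, so in particular a DAG has no loops.

The model is that of GM. For data $\mathbf X$ and a modular prior, the posterior on DAGs is

$$
P(G\mid\mathbf X)\;\propto\;\prod_{v\in V} f_v(\mathrm{pa}_v^G),
\qquad f_v(S)=p(\mathbf X_v\mid \mathbf X_S)\,\pi_v(S). \tag{1}
$$

The local scores $f_v(S)$ may be any non-negative numbers, with $f_v(S)=0$ when $v\in S$. A maximum in-degree $\kappa\ge1$, if one is wanted, is imposed by setting $f_v(S)=0$ for $|S|>\kappa$. Only the run-time bounds use $\kappa$.

## 3. The Blocked Gibbs Sampler

Fix a block size $q$ with $1\le q\le p$, and let the current DAG $G$ have positive posterior probability. An iteration begins with a uniformly random block $W\subseteq V$ of size $q$.

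For a tuple $\mathbf S=(S_w)_{w\in W}$ of subsets of $V$, let $G_{\mathbf S}$ be the graph obtained from $G$ by giving each $w\in W$ the parent set $S_w$. The tuple is *permissible* if $G_{\mathbf S}$ is acyclic, and $Pa_W^G$ is the set of permissible tuples. The sampler moves to $G_{\mathbf S}$ with probability

$$
P(\mathbf S\mid \mathrm{pa}_{-W}^G,\mathbf X)=\frac1Z\prod_{w\in W}f_w(S_w),
\qquad \mathbf S\in Pa_W^G, \tag{2}
$$

where $\mathrm{pa}_{-W}^G$ denotes the parent sets of the nodes outside $W$ and $Z>0$ is the normalising constant.

This chain converges to the posterior whenever the empty graph has positive posterior probability (Appendix A). The real problem is how to draw from Equation 2 without listing the permissible tuples.

## 4. Computational Aspects

We first state the partition result. We then show how to compute the weights of the components and how to sample from them.

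### 4.1 The Partition as a Family of Level Sets

Fix $G$ and $W$. The partition is built from the following objects.

- The *reduced graph* $\bar G$ is the DAG left when all edges ending in $W$ are deleted from $G$.
- For $x\in W$, the set $\mathrm{de}_x$ consists of the nodes reachable from $x$ in $\bar G$, including $x$.
- For $U\subseteq W$ we put $\mathrm{de}_U=\bigcup_{x\in U}\mathrm{de}_x$. We also put $\mathrm{nd}=V\setminus \mathrm{de}_W$.
- The set of DAGs with node set $W$ is $\mathcal H$.

Let $H\in\mathcal H$, $w\in W$ and $U=\mathrm{pa}_w^H$. GM define $Pa_w^{G,H}$ to be the family of sets $S\subseteq V$ such that

- **(A)** $S\subseteq(\mathrm{nd}\cup \mathrm{de}_U)\setminus \mathrm{de}_{W\setminus U}$, and
- **(B)** $S\cap(\mathrm{de}_x\setminus \mathrm{de}_{W\setminus U})\ne\emptyset$ for every $x\in U$.

(They write $\mathrm{de}_w^{\bar G,H}$ for $\mathrm{de}_U$ and $\mathrm{de}_{-w}^{\bar G,H}$ for $\mathrm{de}_{W\setminus U}$.) The *component* indexed by $H$ is the Cartesian product $Pa_W^{G,H}=\prod_{w\in W}Pa_w^{G,H}$.

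We define the *label* of a set $S\subseteq V$ to be

$$
a(S)=\{x\in W: S\cap \mathrm{de}_x\neq\emptyset\}.
$$

**Lemma 1** *For every $H\in\mathcal H$ and $w\in W$,*

$$
Pa_w^{G,H}=\{S\subseteq V: a(S)=\mathrm{pa}_w^H\}. \tag{3}
$$

*The components $Pa_W^{G,H}$, $H\in\mathcal H$, form a partition of $Pa_W^G$.*

The proof is in Appendix B. The second assertion is Lemma 1 of GM. The first explains the two conditions: (A) bounds the label from above, and (B) bounds it from below.

Table 1 gives the labels in GM's illustrative example. The label of a set is the union of the labels of its members. Suppose that $H$ has the single edge $(4,7)$. Nodes 3 and 4 need parent sets with label $\emptyset$, and these are the subsets of $\{1,2\}$. Node 7 needs the label $\{4\}$, so its parents are node 4 together with any subset of $\{1,2\}$.

| $v$ | 1, 2 | 3, 5 | 4 | 6 | 7, 8 |
|---|---|---|---|---|---|
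| $a(\{v\})$ | $\emptyset$ | $\{3\}$ | $\{4\}$ | $\{3,4\}$ | $\{7\}$ |

Table 1: Labels for $W=\{3,4,7\}$, with $\mathrm{de}_3=\{3,5,6\}$, $\mathrm{de}_4=\{4,6\}$ and $\mathrm{de}_7=\{7,8\}$.

### 4.2 Identification of Components in One Pass

For $w\in W$ and $U\subseteq W$, let

$$
F_w(U)=\sum_{S:\,a(S)=U}f_w(S).
$$

By Equation 3, the total score of $Pa_w^{G,H}$ is $F_w(\mathrm{pa}_w^H)$. Labels do not depend on $H$, so all these totals can be found together. A graph search in $\bar G$ from each node of $W$ gives the labels of all single nodes. Then, for each $w\in W$, we pass once through the candidate parent sets $S$, form $a(S)=\bigcup_{v\in S}a(\{v\})$, and add $f_w(S)$ to $F_w(a(S))$.

As in GM, take $q$ and $\kappa$ to be fixed and the local scores to be cached, and count arithmetic operations at unit cost. The searches take $\mathcal O(p)$ time because $\bar G$ has at most $\kappa p$ edges. Each of the $\mathcal O(p^\kappa)$ candidate sets takes constant time. The total is $\mathcal O(p^\kappa)$.

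This replaces GM's lookup tables and their use of the dynamic transitive closure algorithm of King and Sagert (2002). Nikzad et al. (2025) likewise use graph search in place of a maintained ancestor relation, for single-edge moves.

### 4.3 Sampling in Two Stages

Put $K^H=\prod_{w\in W}F_w(\mathrm{pa}_w^H)$. By Equation 3, the update in GM's Algorithm 2 is the following.

1. Draw $H\in\mathcal H$ with probability proportional to $K^H$.
2. Independently for each $w\in W$, draw $S_w$ from the sets with label $\mathrm{pa}_w^H$, with probability $f_w(S_w)/F_w(\mathrm{pa}_w^H)$.

**Lemma 2** *The resulting tuple $\mathbf S$ has the distribution in Equation 2.*

The proof is in Appendix C. For fixed $q$, the first stage takes constant time and the second needs one more pass through the candidate sets. A full iteration therefore takes $\mathcal O(p^\kappa)$ time, compared with the bound $\mathcal O(p^{\kappa+1})$ in GM.

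## 5. Discussion

The proof rests on one fact: whether new parent sets create a cycle depends only on their labels. The label of $S_w$ depends on no other member of the tuple, which is why the components are Cartesian products. Each tuple has just one list of labels, which is why they are disjoint.

The labels also show that the first stage is an instance of the original problem. It is Equation 1 on the node set $W$, with local scores $F_w$ and no in-degree bound. GM handle it by enumerating $\mathcal H$, whose size is super-exponential in $q$, and Nikzad and Koivisto (2026) note that this typically limits blocks to three or four nodes. Talvitie et al. (2020) show that a distribution of the form of Equation 1 on $q$ nodes can be sampled exactly, given its local scores, in $3^q q^{\mathcal O(1)}$ operations including preprocessing. There are at most $p^\kappa$ candidate sets per node, and each label costs $\mathcal O(q\kappa)$. With their method in the first stage, an exact block update thus takes

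$$
\mathcal O(q^2\kappa\,p^\kappa)+3^q q^{\mathcal O(1)}
$$

operations. We have not studied the numerical behaviour or practical speed of this variant, and none of our other results depends on it.

## Appendix A. Convergence of the Sampler

We use the standard theorem that an irreducible, aperiodic Markov chain on a finite set converges to its stationary distribution from every initial state (Levin and Peres, 2017, Theorem 4.9). Like GM, we connect states through the empty graph.

Let $\Omega$ be the support of the posterior, and suppose that it contains the empty graph. Then $f_v(\emptyset)>0$ for all $v$, so $G\in\Omega$ implies $\bar G\in\Omega$ for every block.

For fixed $W$, group the graphs in $\Omega$ by their reduced graph. The update stays within a group $\mathcal C$, and moves from $G$ to $G'\in\mathcal C$ with probability

$$
T_W(G,G')=P(G'\mid\mathbf X)/P(\mathcal C\mid\mathbf X).
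$$

Hence $P(G\mid\mathbf X)\,T_W(G,G')$ is symmetric in $G$ and $G'$. Averaging over $W$ preserves this symmetry, so the chain is reversible and the posterior is stationary. The chain is aperiodic because $T_W(G,G)>0$. Since $T_W(G,\bar G)>0$, a sequence of blocks covering $V$ leads from any state to the empty graph with positive probability. By reversibility these steps can be retraced, so the chain is irreducible on $\Omega$. ∎

Modularity was used only to obtain $\bar G\in\Omega$. The argument therefore also covers block Gibbs updates for non-modular posteriors whose support is closed under edge deletion, the case considered in GM's Appendix A.

## Appendix B. Proof of Lemma 1

**Lemma 1** *For every $H\in\mathcal H$ and $w\in W$ we have $Pa_w^{G,H}=\{S\subseteq V:a(S)=\mathrm{pa}_w^H\}$. The components $Pa_W^{G,H}$, $H\in\mathcal H$, form a partition of $Pa_W^G$.*

**Proof.** Let $U=\mathrm{pa}_w^H$. The sets $\mathrm{nd}$, $\mathrm{de}_U$ and $\mathrm{de}_{W\setminus U}$ cover $V$, so (A) says exactly that $S$ avoids $\mathrm{de}_{W\setminus U}$, that is, $a(S)\subseteq U$. For such $S$, (B) says exactly that $S$ meets $\mathrm{de}_x$ for every $x\in U$, that is, $a(S)\supseteq U$. This proves the first assertion. No edge of $\bar G$ ends in $W$, so $a(U)=U$ and no component is empty.

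For any tuple $\mathbf S$, let $H_{\mathbf S}$ be the directed graph on $W$ in which $w$ has parent set $a(S_w)$. By the first assertion, $\mathbf S\in Pa_W^{G,H}$ if and only if $H_{\mathbf S}=H$. Thus $\mathbf S$ lies in exactly one component if $H_{\mathbf S}$ is acyclic, and in none otherwise. It remains to show that $H_{\mathbf S}$ has a closed walk if and only if $G_{\mathbf S}$ does.

The edges of $\bar G$ are the edges of $G_{\mathbf S}$ that do not end in $W$. So, for $x,w\in W$, the pair $(x,w)$ is an edge of $H_{\mathbf S}$ exactly when $G_{\mathbf S}$ has a walk from $x$ to $w$ whose last edge, and no other, ends in $W$. Joining such walks turns a closed walk of $H_{\mathbf S}$ into one of $G_{\mathbf S}$. Conversely, a closed walk of $G_{\mathbf S}$ visits $W$ because $\bar G$ is acyclic, and cutting it at every visit gives a closed walk of $H_{\mathbf S}$ (a loop, if there is just one visit). ∎

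## Appendix C. Proof of Lemma 2

**Lemma 2** *The tuple drawn in Section 4.3 has the distribution in Equation 2.*

**Proof.** Let $K=\sum_{H\in\mathcal H}K^H$. This is positive, since the component containing the current parent sets contributes a positive term. By Lemma 1, the possible outputs are exactly the permissible tuples with $\prod_w f_w(S_w)>0$, and each arises from just one $H$. Its probability is

$$
\frac{K^H}{K}\prod_{w\in W}\frac{f_w(S_w)}{F_w(\mathrm{pa}_w^H)}
=\frac1K\prod_{w\in W}f_w(S_w).
$$

These probabilities sum to one, so $K=Z$ and we have Equation 2. ∎

Summing over a single component gives $K^H=\sum_{\mathbf S\in Pa_W^{G,H}}\prod_w f_w(S_w)$. This recovers GM's Lemma 2, an interchange of sum and product of the kind used by Friedman and Koller (2003).

## References

N. Friedman and D. Koller. Being Bayesian about network structure. A Bayesian approach to structure discovery in Bayesian networks. *Machine Learning*, 50(1–2):95–125, 2003.

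R. J. B. Goudie and S. Mukherjee. A Gibbs sampler for learning DAGs. *Journal of Machine Learning Research*, 17(30):1–39, 2016.

M. Grzegorczyk and D. Husmeier. Improving the structure MCMC sampler for Bayesian networks by introducing a new edge reversal move. *Machine Learning*, 71(2–3):265–305, 2008.

V. King and G. Sagert. A fully dynamic algorithm for maintaining the transitive closure. *Journal of Computer and System Sciences*, 65(1):150–167, 2002.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

D. Madigan and J. York. Bayesian graphical models for discrete data. *International Statistical Review*, 63(2):215–232, 1995.

S. W. Mogensen and N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Annals of Statistics*, 48(1):539–559, 2020.

D. Nikzad and M. Koivisto. Generalizing Metropolis–Hastings for DAG sampling. arXiv:2610.30291, 2026.

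D. Nikzad, A. Zhilkin, J. Harviainen, J. Kuipers, G. Moffa, and M. Koivisto. Scaling up Bayesian DAG sampling. arXiv:2510.25254, 2025.

J. Pearl and T. S. Verma. A theory of inferred causation. In *Proceedings of the Second International Conference on Principles of Knowledge Representation and Reasoning*, pages 441–452, 1991.

V. Peruvemba Ramaswamy and S. Szeider. Turbocharging treewidth-bounded Bayesian network structure learning. In *Proceedings of the Thirty-Fifth AAAI Conference on Artificial Intelligence*, 2021. Full version arXiv:2006.13843.

T. Talvitie, A. Vuoksenmaa, and M. Koivisto. Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of the 35th Uncertainty in Artificial Intelligence Conference*, PMLR 115:965–974, 2020.
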